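# Estimating Factor Distributions when Factor Loadings Are Weakly Identified

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear models with $K$ independent factors, $L$ measurements and unknown loadings. The loadings cease to be estimable as the factors approach normality, and we ask whether the factor distributions do too. Suppose first that loadings have full column rank and factors have densities. We prove that two models within Hellinger distance $\varepsilon$ have factor distributions within $CK\varepsilon$, up to order, location and scale. The constant $C$ is absolute, and no moment, smoothness or non-normality condition is needed. This is a stability theorem of optimal order in $\varepsilon$ for the Darmois–Skitovich characterization. Under weak tail and continuity bounds, it gives density estimators that attain the usual entropy rates, up to an additive $\ln N/N$, uniformly over the loadings.

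We then allow $K>L$. Under the Anderson–Rubin condition, Bonhomme and Robin's error bound for characteristic functions holds without a consistent estimator of the loadings. With unrestricted loadings near a generic matrix, sub-Gaussian factors and normal noise of unknown covariance, there is a sharp threshold. The minimax rate for the third moments of the factors is $N^{-1/2}$ up to $K=(L+1)(L+2)/6$, with one exception, and $(\ln N)^{-1/2}$ from there to $K=L(L+1)/2$.

**JEL codes:** C13, C14, C38.

**Keywords:** Factor models, independent component analysis, weak identification, stability, minimax rates.

## 1 Introduction

This paper is about the model $\mathbf Y=\mathbf{AX}$, in which $L$ measurements are driven by $K$ independent latent factors. The objects of interest are the distributions of the factors. The matrix $\mathbf A$ is unknown, and the factors may be normal or arbitrarily close to normal. We ask how well their distributions can be learned from $N$ independent observations.

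Bonhomme and Robin (2010) estimate up to $L(L+1)/2$ factor distributions when $\mathbf A$ is known. They note that a root-$N$ estimator of $\mathbf A$ would serve equally well. Their last footnote points to a difficulty: when covariances do not identify $\mathbf A$, such an estimator must rely on non-normality, which makes densities harder to estimate in their simulations. They call this a tension between the two goals. (See Remark 4 and footnote 30 of the October 2008 version.) The issue matters because a leading reason to estimate shock distributions is to find out how far from normal they are.

For square models, identification rests on the theorem of Darmois (1953) and Skitovich (1953); see Comon (1994). Samarov and Tsybakov (2004) estimate the loadings at the parametric rate and the densities at one-dimensional rates. Samworth and Yuan (2012) prove consistency of a log-concave likelihood estimator, and Bonhomme and Robin (2009) estimate loadings in the presence of errors. These results require identified loadings. Sokol, Maathuis and Falkeborg (2014) show how identification of the loadings disappears near normality. Amato *et al.* (2010) dispense with it in a model with normal noise, but their target is the density of $\mathbf Y$.

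There is also a literature on the stability of characterizations of the normal law (Meshalkin, 1968, Lukacs, 1977, Mahvari and Kramer, 2023). The results we know fix the mixing matrix, and measure closeness through distribution functions, characteristic functions or smoothed densities. Our problem requires a bound on the densities themselves that is linear in the error and uniform in the matrix.

Our main result, Theorem 1, is such a bound. When $\mathbf A$ has full column rank and the factors have densities, the map from the law of $\mathbf Y$ to the factor distributions is Lipschitz in Hellinger distance, up to order, location and scale. The constant depends on $K$ alone. Theorem 2 draws the statistical conclusion. Over classes with a bounded fractional moment and an $L^1$ Hölder bound, the factor densities can be estimated at the usual entropy rate for directly observed data, up to an additive $\ln N/N$ in squared error.

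With more factors than measurements, the answer depends on the model. Theorem 3 treats common factors plus errors under the condition of Anderson and Rubin (1956). It recovers Bonhomme and Robin's bound although the rotation of the common factors may be unidentified. Theorem 4 treats unrestricted loadings near a generic matrix, with sub-Gaussian factors and normal noise of unknown covariance. There the tension is real, and it begins at about one third of the bound $L(L+1)/2$.

Section 2 sets out the model. Section 3 proves the stability theorem, and Section 4 applies it to estimation. Section 5 allows $K>L$, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Model and assumptions

### 2.1 Model

Sections 3 and 4 use the following setup.

**Assumption A1** *$\mathbf Y=\mathbf{AX}$, where $\mathbf A$ is an invertible $K\times K$ matrix, and $X_1,\dots,X_K$ are independent and have Lebesgue densities.*

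**Remark 1.** An $L\times K$ matrix of full column rank reduces to this case. Indeed, $K$ observations reveal its range almost surely, and models with different ranges are mutually singular.

We write $h(P,P')=\|\sqrt p-\sqrt{p'}\|_2\le\sqrt2$ for the Hellinger distance, and apply it to random variables through their laws. It does not increase when the same map, or the same independent noise, is applied to both arguments.

Factor distributions are compared up to location and scale:
$$d(\xi,\xi')=\inf_{\sigma\ne0,\ m\in\mathbb R}h(\xi,\sigma\xi'+m).$$
This is a pseudo-metric. The distance $d(\xi,\mathcal N)$ to a normal variable measures non-normality.

### 2.2 Example

Let $X_2$ be standard normal. Let $X_1$ have density proportional to $(1+\delta w(x))^2e^{-x^2/2}$, where $w\neq0$ is smooth and compactly supported. Then $d(X_1,\mathcal N)$ is of order $\delta$ as $\delta\to0$. If $\mathbf R$ is the rotation by $\theta$, rotation invariance of the normal density gives $h(\mathbf{RX},\mathbf X)=O(\delta\theta)$.

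The angle therefore cannot be estimated more precisely than order $\min\{1,1/(\delta\sqrt N)\}$. No argument that begins with an accurate estimate of $\mathbf A$ can be uniform in $\delta$.

## 3 Identification of factor distributions

### 3.1 The stability theorem

Given two loading matrices, put $\mathbf B=\mathbf A'^{-1}\mathbf A$ and
$$\lambda_{jk}=B_{jk}(\mathbf B^{-1})_{kj}.$$
This is the relative gain array of Bristol (1966). It does not depend on the scales of the factors, and its rows and columns sum to one. It is a permutation matrix when $\mathbf A$ and $\mathbf A'$ agree up to order and scale. Primes denote a second model throughout.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $(\mathbf A,\mathbf X)$ and $(\mathbf A',\mathbf X')$ satisfy Assumption A1, and let $\varepsilon=h(\mathbf{AX},\mathbf A'\mathbf X')$.*

*(i) There is a permutation $\pi$ such that*
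$$\sum_{k=1}^K d(X_k,X'_{\pi(k)})^2\le CK^2\varepsilon^2 .$$

*(ii) If $\varepsilon\le1$, then for all $j,k$,*
$$|\lambda_{jk}(1-\lambda_{jk})|\;d(X_k,\mathcal N)^2\le C\varepsilon^2 .$$

Part (ii) bounds the error in the loadings, and deteriorates near normality. Part (i) bounds the error in the distributions, and does not. Both have optimal order in $\varepsilon$: take $\mathbf A=\mathbf A'$ for (i), and the example above for (ii).

**Remark 2.** A rotation by $\pi/4$ gives a quantitative Kac–Bernstein theorem. Since $h^2$ is at most the Kullback–Leibler divergence, any independent $X_1,X_2$ with densities satisfy
$$d(X_1,\mathcal N)^2\le C\,I(X_1+X_2;\,X_1-X_2),$$
where $I$ is mutual information and $C$ is absolute.

The proof reduces the problem to two dimensions. Lemma 1 handles very small angles, and Lemma 2 handles nearly normal factors. Lemma 3 shows that no other case occurs.

### 3.2 Two regressions

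**Lemma 1** *Let $P$ and $P'$ be laws of $(U,V)$ with densities $f(u)k(v-au)$ and $g(v)l(u-bv)$, where $f,k,g,l$ are probability densities. Put $\lambda=ab$ and $\varepsilon=h(P,P')$. If $\varepsilon\le1$, then*
$$-3\varepsilon^2\le\lambda\le1+3\varepsilon^2. \tag{1}$$
*If $\lambda>0$, then*
$$d(f,g)\le4\varepsilon+2\,(2\lambda^{-1/2}-2)_+^{1/2}. \tag{2}$$

*Proof.* Let $\psi_1,\dots,\psi_4$ be the square roots of $f(u)$, $k(v-au)$, $g(v)$ and $l(u-bv)$. Then
$$\int\psi_1\psi_2\psi_3\psi_4=1-\varepsilon^2/2 .$$
The four functions can be paired in two other ways. In $L^2(\mathbb R^2)$,
$$\|\psi_1\psi_3\|^2=1,\quad\|\psi_2\psi_4\|^2=|1-\lambda|^{-1},\quad\|\psi_1\psi_4\|^2=|b|^{-1},\quad\|\psi_2\psi_3\|^2=|a|^{-1}.$$
By Cauchy–Schwarz, $|1-\lambda|$ and $|\lambda|$ are at most $(1-\varepsilon^2/2)^{-2}$. For $\varepsilon\le1$ this is at most $1+3\varepsilon^2$, which gives (1).

For (2), rescale $V$ so that $a=b=\sqrt\lambda$. Then $\|\psi_1\psi_4-\psi_2\psi_3\|^2=2\lambda^{-1/2}-2+\varepsilon^2$. Also,
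$$(\psi_1-\psi_3)(\psi_2+\psi_4)=(\psi_1\psi_2-\psi_3\psi_4)+(\psi_1\psi_4-\psi_2\psi_3).$$
As $\psi_2,\psi_4\ge0$, it follows that
$$\|(\psi_1-\psi_3)\psi_2\|\le\tau:=2\varepsilon+(2\lambda^{-1/2}-2)_+^{1/2}.$$
Change variables to $u$ and $w=v-au$. Since $k$ is a density, some $w$ satisfies $\|\sqrt f-\sqrt{g(a\cdot+w)}\|\le\tau$. Normalizing the second function to unit norm at most doubles this distance. ∎

The exchange of pairs was suggested by the partial time reversal of Cerf and Jabbour (2020) in quantum optics.

### 3.3 Rotations

In this subsection, $\boldsymbol\xi$ and $\boldsymbol\xi'$ are vectors in $\mathbb R^2$, each with independent coordinates that have densities. Let
$$\mathbf R=\begin{pmatrix}c&s\\-s&c\end{pmatrix},\qquad c^2+s^2=1,\quad0<s\le c,$$
and define
$$\eta(\boldsymbol\xi)=\inf_{\mathbf m,\ \sigma>0}h\big(\boldsymbol\xi,\mathcal N(\mathbf m,\sigma^2\mathbf I)\big).$$

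**Lemma 2** *There are absolute constants $\eta_0\in(0,1)$ and $C_0\ge1$ such that, if $h(\mathbf R\boldsymbol\xi,\boldsymbol\xi')\le\varepsilon\le\eta_0$ and $\eta(\boldsymbol\xi)\le\eta_0$, then*
$$s\,\eta(\boldsymbol\xi)\le C_0\varepsilon,\qquad d(\xi_1,\xi_1')\le C_0\varepsilon .$$

The proof, in Appendix A, expands square-root densities in Hermite polynomials. The essential point is that $\eta_0$ does not shrink with $s$.

We now remove the smallness conditions by following a flow. Passing from local to global stability along a flow is an idea used for functional inequalities by Christ (2017) and Dolbeault *et al.* (2025).

**Lemma 3** *If $h(\mathbf R\boldsymbol\xi,\boldsymbol\xi')\le\varepsilon$, then $s\,\eta(\boldsymbol\xi)\le C\varepsilon$ and $d(\xi_1,\xi_1')\le C\varepsilon$, with $C$ absolute.*

*Proof.* Suppose first that $s\le C_0\varepsilon/\eta_0$. The first bound holds because $\eta\le\sqrt2$. For the second, apply (2) to the laws of $(\xi_1,c\xi_1+s\xi_2)$ and $(c\xi_1'-s\xi_2',\xi_1')$. Here $a=b=c$, and $2/c-2\le3s^2$.

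Suppose now that $s>C_0\varepsilon/\eta_0$, so that $\varepsilon<\eta_0$. Let $\mathbf Z$ be an independent standard normal vector, and put
$$\boldsymbol\xi^t=\boldsymbol\xi+t\mathbf Z,\qquad\boldsymbol\xi'^t=\boldsymbol\xi'+t\mathbf Z .$$
Both vectors have independent coordinates. Since $\mathbf{RZ}$ has the law of $\mathbf Z$, we have $h(\mathbf R\boldsymbol\xi^t,\boldsymbol\xi'^t)\le\varepsilon$ for all $t\ge0$.

The density of $\boldsymbol\xi^t$ is continuous in $L^1$ on $t\in[0,\infty)$, so $\eta(\boldsymbol\xi^t)$ is continuous. Moreover $\eta(\boldsymbol\xi^t)\le h(\boldsymbol\xi/t+\mathbf Z,\mathbf Z)\to0$ as $t\to\infty$. It never equals $\eta_0$, since Lemma 2 would then give $s\eta_0\le C_0\varepsilon$. Hence $\eta(\boldsymbol\xi)<\eta_0$, and Lemma 2 applies at $t=0$. ∎

### 3.4 Proof of Theorem 1

Part (i) is trivial if $\varepsilon>1$, so let $\varepsilon\le1$. Fix $j,k$, and write $\lambda=\lambda_{jk}$ and $d_{jk}=d(X_k,X_j')$. We show that (ii) holds, that $\lambda$ satisfies (1), and that
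$$\lambda_+\,d_{jk}^2\le C\varepsilon^2. \tag{3}$$

Let $P$ and $P'$ be the images of the laws of $\mathbf{BX}$ and $\mathbf X'$ under
$$\mathbf y\mapsto(U,V)=\big((\mathbf B^{-1}\mathbf y)_k,\ y_j\big).$$
Then $h(P,P')\le\varepsilon$. If this map has rank one, then $V$ is a multiple of $U$. In that case $\lambda=1$ and $d_{jk}\le\varepsilon$, and we are done.

Otherwise $P$ and $P'$ have densities. Under $P$, $U=X_k$ is independent of $V-B_{jk}U$. Under $P'$, $V=X_j'$ is independent of $U-(\mathbf B^{-1})_{kj}V$. Lemma 1 therefore applies and gives (1). If $\lambda\notin(0,1)$, then (1) implies (ii), and (1) and (2) imply (3).

If $\lambda\in(0,1)$, put $c=\sqrt\lambda$ and $s=\sqrt{1-\lambda}$, and rescale $V$ so that both regression coefficients equal $c$. Define
$$\boldsymbol\xi=\big(U,(V-cU)/s\big)\ \text{ under }P,\qquad\boldsymbol\xi'=\big(V,(cV-U)/s\big)\ \text{ under }P'.$$
Then $h(\mathbf R\boldsymbol\xi,\boldsymbol\xi')\le\varepsilon$. If $\lambda\ge1/2$, Lemma 3 gives (ii) and (3).

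If $\lambda<1/2$, exchange the coordinates of $\boldsymbol\xi'$ and change signs, which interchanges $c$ and $s$. Lemma 3 now gives $c\,\eta(\boldsymbol\xi)\le C\varepsilon$, hence (ii). It also gives (3), because
$$d_{jk}\le\eta(\boldsymbol\xi)+\eta(\boldsymbol\xi')\le2\eta(\boldsymbol\xi)+\varepsilon .$$

Finally, by (1), the matrix $w_{jk}=(\lambda_{jk}+3\varepsilon^2)/(1+3K\varepsilon^2)$ is doubly stochastic. By (3) and $d_{jk}^2\le2$, we have $\sum_{j,k}w_{jk}d_{jk}^2\le CK^2\varepsilon^2$. By Birkhoff's theorem, $(w_{jk})$ is an average of permutation matrices. One of them satisfies (i). ∎

## 4 Estimation

By Theorem 1, any member of the model that fits the law of $\mathbf Y$ has nearly the right factor distributions, even if its loadings are wrong. It remains to find such a member.

**Assumption A2** *The factor densities belong to a known class $\mathcal F$. For some $\beta\in(0,1]$ and $M<\infty$, every $f\in\mathcal F$ satisfies*
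$$\int|x|^\beta f(x)\,dx\le M,\qquad\int|f(x+t)-f(x)|\,dx\le M|t|^\beta\quad\text{for all }t .$$

Let $\delta_N$ be such that $\mathcal F$ has a Hellinger $\delta_N$-net $\mathcal F_N\subset\mathcal F$ with at most $\exp(N\delta_N^2)$ elements. This is the usual entropy rate for estimating one density from direct observations (Birgé, 1983).

The estimator has three steps, and depends on a constant $b$.

1. Compute $\widetilde{\mathbf Y}_n=[\mathbf Y_1,\dots,\mathbf Y_K]^{-1}\mathbf Y_n$ for $n>K$.
2. List the laws of $\mathbf A'\mathbf X'$, where $\mathbf A'$ is invertible with entries in $N^{-b}\mathbb Z\cap[-N^b,N^b]$, and $\mathbf X'$ has independent coordinates with densities in $\mathcal F_N$.
3. Select one of them from the $\widetilde{\mathbf Y}_n$ by the pairwise tests of Birgé (2006), and report its factor densities $\widehat f_1,\dots,\widehat f_K$.

**Theorem 2** *Under Assumptions A1 and A2, there are constants $b$ and $C$, depending only on $(K,\beta,M)$, such that for $N\ge2K$,*
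$$\sup_{\mathbf A}\ \sup_{f_1,\dots,f_K\in\mathcal F}\ \mathbb E\min_\pi\sum_{k=1}^Kd(f_k,\widehat f_{\pi(k)})^2\le C\Big(\delta_N^2+\frac{\ln N}N\Big).$$
*The first supremum is over all invertible matrices.*

**Special cases.** Each of the following classes contains the normal law, so none permits uniformly consistent estimation of the loadings when $K\ge2$.

- For standardized log-concave densities, the entropy bound of Kim and Samworth (2016) gives the rate $N^{-4/5}$.
- For normal mixtures with a bounded number of components, bounded means, and variances in a compact subset of $(0,\infty)$, the rate is $\ln N/N$.
- Consider densities equal to $1+w$ times the standard normal density, where $|w|\le1/2$ and $w$ lies in a Hölder ball of order $\nu$ with support in $[-1,1]$. The rate is $N^{-2\nu/(2\nu+1)}$.

**Remark 3.** Using $d$ in place of $h$ does not make the problem appreciably easier. Appendix B shows that the minimax squared Hellinger risk over $\mathcal F$, from $2N$ direct observations, is at most $C(r_N+\ln N/N)$. Here $r_N$ is the minimax risk for $d^2$ with known loadings. In the last example, the classical lower bound thus shows that knowing $\mathbf A$ cannot improve the rate.

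## 5 More factors than measurements

Theorem 1 cannot extend to unrestricted matrices with $K>L$. If $L$ normal factors have loadings that span $\mathbb R^L$, a normal component of any other factor can be transferred to them. One must either restrict the loadings or leave normal components aside. We take up both options.

### 5.1 Common factors and errors

Let $\mathbf Y=\boldsymbol\Lambda\mathbf F+\mathbf U$, with $J$ common factors, so that $K=J+L$.

**Assumption A3** *The coordinates of $(\mathbf F,\mathbf U)$ are independent and centered, with $\operatorname{Var}F_k=1$ and $\operatorname{Var}U_\ell\le M$. The matrix $\boldsymbol\Lambda$ lies in a compact set $\mathcal L$. After any one row is deleted, every matrix in $\mathcal L$ still contains two disjoint invertible $J\times J$ submatrices.*

Covariances then identify $\boldsymbol\Lambda$ up to rotation (Anderson and Rubin, 1956). We write $\varphi$ for characteristic functions.

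**Theorem 3** *There are constants $C_1,C_2$, depending only on $(\mathcal L,M)$, with the following property. Take two models satisfying Assumption A3, and let $T\ge1$. Suppose that on $|\mathbf t|\le C_1T$ we have $|\varphi_{\mathbf Y}|\ge g>0$, and that $\varphi_{\mathbf Y}-\varphi_{\mathbf Y'}$ and its derivatives up to order two are bounded there by $\varepsilon$. Then, after permuting the coordinates of $\mathbf F'$ and changing their signs,*
$$\sup_{|u|\le T}\Big(\max_k|\varphi_{F_k}(u)-\varphi_{F_k'}(u)|+\max_\ell|\varphi_{U_\ell}(u)-\varphi_{U_\ell'}(u)|\Big)\le C_2\frac{T^2\varepsilon}{g^3}.$$

This has the same form as the bound in Bonhomme and Robin's Theorem 1 for known loadings. It applies to any fitted model that matches the empirical characteristic function and its first two derivatives within sampling error.

### 5.2 Unrestricted loadings

**Assumption A4** *$\mathbf Y=\mathbf{AX}+\mathbf G$, with $L\ge2$ and $K\le L(L+1)/2$. The matrix $\mathbf A$ has unit columns and lies within distance $r_0>0$ of a given $\mathbf A_0$ with unit columns. The factors are independent and centered, with $\mathbb E\exp(X_k^2/8)\le2$. The noise $\mathbf G$ is centered normal and independent of $\mathbf X$, with unknown covariance of operator norm at most 2.*

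The features of $X_k$ that can be learned here are its cumulants of order three and above. Let $\mathcal R_N$ be the minimax expected Euclidean error for $(\mathbb EX_1^3,\dots,\mathbb EX_K^3)$ over this model.

**Theorem 4** *Under Assumption A4, the following holds for almost every $\mathbf A_0$ and every sufficiently small $r_0$, with constants that may depend on both. If $\mathbf A$ is known, the minimax error is of order $N^{-1/2}$. If $\mathbf A$ is unknown, there are two cases.*

*(a) If $K\le(L+1)(L+2)/6$ and $(L,K)\ne(5,7)$, then $\mathcal R_N\asymp N^{-1/2}$. Each higher cumulant can also be estimated uniformly at this rate.*

*(b) Otherwise, $\mathcal R_N\asymp(\ln N)^{-1/2}$.*

With nine measurements, for example, Bonhomme and Robin's bound allows 45 factors. If the loadings are unknown, the parametric rate holds for 18 factors and is lost at 19.

The threshold comes from the theorem of Alexander and Hirschowitz (1995), which is familiar in the decomposition of cumulant tensors. The logarithm comes from the fact that a cubic is never a cumulant generating function, by Marcinkiewicz's theorem, but can be extremely close to one. Zero-free discs are a known tool for quantifying that theorem (Eremenko and Fryntov, 2021).

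## 6 Conclusion

Weakly identified loadings need not imply weakly identified factor distributions. With full column rank and absolutely continuous factors, the distributions are Lipschitz functions of the law of the data, up to order, location and scale. A counterpart for characteristic functions holds in the Anderson–Rubin model. In the model of Assumption A4, the cost of unknown loadings jumps from a constant factor to a logarithmic rate at about $L^2/6$ factors.

Several questions remain. We do not know whether the factor $K^2$ in Theorem 1 is needed. Theorem 3 matches an existing upper bound and is not a minimax statement. Our estimators show what is statistically possible, and we have not tried to make them fast to compute.

# APPENDIX

## A Proof of Lemma 2

All implied constants in this proof are absolute.

**(i) Normalization.** The square root of the $\mathcal N(\mathbf m,\sigma^2\mathbf I)$ density tends weakly to zero in $L^2$ as $(\mathbf m,\sigma)$ leaves compact subsets of $\mathbb R^2\times(0,\infty)$. The infimum defining $\eta(\boldsymbol\xi)$ is therefore attained. Replacing $\boldsymbol\xi$ by $(\boldsymbol\xi-\mathbf m)/\sigma$ and $\boldsymbol\xi'$ by $(\boldsymbol\xi'-\mathbf{Rm})/\sigma$, we may assume it is attained at the standard normal law $\gamma$.

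We work in $L^2(\gamma)$. Let $e_n$ be the orthonormal Hermite polynomials, and put
$$\ell_1=x_1,\quad\ell_2=x_2,\quad\ell_3=cx_1+sx_2,\quad\ell_4=-sx_1+cx_2 .$$
Let $u$ and $u'$ be the square roots of the densities of $\boldsymbol\xi$ and $\mathbf R^{\mathrm T}\boldsymbol\xi'$ with respect to $\gamma$. Then $\|u-1\|\le\eta_0$ and $\|u-u'\|\le\varepsilon$. By independence,
$$\frac u{\langle u,1\rangle}=p^1(\ell_1)p^2(\ell_2),\qquad\frac{u'}{\langle u',1\rangle}=p^3(\ell_3)p^4(\ell_4),\qquad p^i=1+\sum_{n\ge1}p_n^ie_n .$$
For small $\eta_0$ we have $\|p^i-1\|\lesssim\eta_0$, and the difference $r$ between the two products satisfies $\|r\|\lesssim\varepsilon$.

The first-order conditions in $(\mathbf m,\sigma)$ read
$$p_1^1=p_1^2=0,\qquad p_2^1+p_2^2=0. \tag{4}$$
The degree-one part of $r$ then shows that $|p_1^3|+|p_1^4|\lesssim\varepsilon$. We set these two coefficients to zero. This changes $p^3$, $p^4$ and $r$ by $O(\varepsilon)$.

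Write $E_n^i=e_n(\ell_i)$ and $\mathbf p_n=(p_n^1,\dots,p_n^4)$. For $n\ge2$, the part of $r$ of Hermite degree $n$ is $r_n=W_n+Q_n-Q_n'$, where
$$W_n=p_n^1E_n^1+p_n^2E_n^2-p_n^3E_n^3-p_n^4E_n^4,\qquad Q_n=\sum_{j=2}^{n-2}p^1_{n-j}p^2_j\,e_{n-j}(\ell_1)e_j(\ell_2),$$
and $Q_n'$ is defined like $Q_n$ with indices $3,4$. We use the addition formula
$$e_n(cx_1+sx_2)=\sum_{j=0}^n\binom nj^{1/2}c^{n-j}s^je_{n-j}(x_1)e_j(x_2), \tag{5}$$
and the weights $\omega_n=\min(1,s\sqrt n)$.

**(ii) Linear terms.** We claim that for $n\ge2$,
$$\omega_n|\mathbf p_n|+|p_n^1-p_n^3|\lesssim\|W_n\|. \tag{6}$$

Let $n\ge3$. The pairs $(E_n^1,E_n^2)$ and $(E_n^3,E_n^4)$ are each orthonormal. Their cross inner products form the matrix
$$\mathbf G_n=\begin{pmatrix}c^n&(-s)^n\\s^n&c^n\end{pmatrix},\qquad\|\mathbf G_n\|\le c^n+s^n\le c^{n-2}\le e^{-ns^2/6}.$$
The smallest eigenvalue of the Gram matrix of the four vectors is thus
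$$1-\|\mathbf G_n\|\gtrsim\omega_n^2. \tag{7}$$
This bounds the first term of (6). For the second, note that
$$\langle W_n,E_n^1\rangle=p_n^1-c^np_n^3-(-s)^np_n^4,$$
and that $1-c^n$ and $s^n$ are both at most $\omega_n$.

For $n=2$, (4) gives
$$\langle W_2,\ell_3\ell_4\rangle=-2\sqrt2\,cs\,p_2^1,$$
$$\langle W_2,E_2^3\rangle=(1-2s^2)p_2^1-p_2^3,\qquad\langle W_2,E_2^4\rangle=-(1-2s^2)p_2^1-p_2^4 .$$
Since $c\ge2^{-1/2}$, these identities imply (6).

**(iii) Cross terms.** These vanish for $n<4$. For $n\ge4$, let $\Pi_n$ be the orthogonal projection on the span of $E_n^1,\dots,E_n^4$. The function $Q_n$ is orthogonal to $E_n^1$ and $E_n^2$. By (5) and Cauchy–Schwarz, for $i=3,4$,
$$\langle Q_n,E_n^i\rangle^2\le\|Q_n\|^2\Pr\{\mathrm{Bin}(n,s^2)\ge2\}\le\omega_n^4\|Q_n\|^2 .$$
The fourth power is available because the coefficients of degree one vanish. With (7), we get $\|\Pi_nQ_n\|\lesssim\omega_n\|Q_n\|$. The same holds for $Q_n'$ by symmetry. Hence, for all $n\ge2$,
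$$\|W_n\|\lesssim\|r_n\|+\omega_n\big(\|Q_n\|+\|Q_n'\|\big). \tag{8}$$

**(iv) Summation.** Let $S^2=\sum_{n\ge2}\omega_n^2|\mathbf p_n|^2$, which is finite. Since $\omega_n^2\le\omega_{n-j}^2+\omega_j^2$,
$$\sum_n\omega_n^2\big(\|Q_n\|^2+\|Q_n'\|^2\big)\lesssim\eta_0^2S^2 .$$
Summing the squares of (6) and (8) yields
$$S+\|p^1-p^3\|\lesssim\varepsilon+\eta_0S .$$
Fix $\eta_0$ small enough to absorb the last term. As $\omega_n\ge s$,
$$\eta(\boldsymbol\xi)\lesssim\|p^1-1\|+\|p^2-1\|\lesssim S/s\lesssim\varepsilon/s .$$
Finally, restore the coefficient $p_1^3=O(\varepsilon)$. The square-root densities of $\xi_1$ and $\xi_1'$ relative to the standard normal law are $p^1/\|p^1\|$ and $p^3/\|p^3\|$. So $h(\xi_1,\xi_1')\lesssim\varepsilon$. ∎

## B Proof of Theorem 2

We use the following result of Birgé (2006). Given $m$ candidate laws and $n$ independent draws from any law $P$, one can select a candidate $\widehat P$ such that
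$$\mathbb E\,h^2(P,\widehat P)\le C\Big(\min_Qh^2(P,Q)+\frac{1+\ln m}n\Big), \tag{9}$$
where $Q$ ranges over the candidates and $C$ is absolute.

**(i)** Let $\boldsymbol\Xi=[\mathbf X_1,\dots,\mathbf X_K]$ collect the factors of the first $K$ observations. Given $\boldsymbol\Xi$, the $\widetilde{\mathbf Y}_n$ are independent copies of $\boldsymbol\Xi^{-1}\mathbf X$, whatever $\mathbf A$ is.

Under Assumption A2, each factor gives mass at most $Mt^\beta$ to an interval of length $t$. So $\Pr\{|\mathbf v\cdot\mathbf X|\le t\}\le Ct^\beta$ for every unit vector $\mathbf v$. Apply this to the distance from each column of $\boldsymbol\Xi$ to the span of the others, and use Markov's inequality for $\|\boldsymbol\Xi\|$. With probability at least $1-C/N$, both $\|\boldsymbol\Xi\|$ and $\|\boldsymbol\Xi^{-1}\|$ are at most $N^{1/\beta}$.

**(ii)** Let $\|\mathbf E-\mathbf I\|\le t\le1/2$, and let $\mathbf Z$ be an independent standard normal vector. In total variation, $\mathbf X$ is within $Ct^{\beta/2}$ of $\mathbf X+\sqrt t\,\mathbf Z$. Given $\mathbf X$, the latter vector and its image under $\mathbf E$ are normal, at distance at most $\min\{1,C\sqrt t(1+|\mathbf X|)\}$. The expectation of this bound is at most $Ct^{\beta/2}$. Hence
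$$h^2(\mathbf{EX},\mathbf X)\le Ct^{\beta/2}. \tag{10}$$

**(iii)** Take $b$ large. On the event in (i), some grid matrix $\mathbf A'$ has $\|\boldsymbol\Xi\mathbf A'-\mathbf I\|\le KN^{1/\beta-b}$. By (10), some candidate is within squared distance $C(\delta_N^2+1/N)$ of the law of $\boldsymbol\Xi^{-1}\mathbf X$. Also $\ln m\le KN\delta_N^2+C\ln N$. Apply (9) and then Theorem 1(i). Off the event, the loss is at most $2K$. ∎

*Proof of Remark 3.* An estimator for the loss $d$ can be moved into $\mathcal F$ at the cost of a constant factor. Members of $\mathcal F$ are uniformly tight and give uniformly small mass to short intervals. So the pairs $(\sigma,m)$ that bring one member within Hellinger distance 1 of another lie in a fixed compact set, on which $\sigma\neq0$. By (10) and Assumption A2, a grid of $N^C$ pairs approximates this set with squared error $C/N$. Apply (9) to these images of the estimator, using $N$ new observations. ∎

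## C Proof of Theorem 3

We may assume that $\varepsilon/g^3$ is smaller than a fixed constant. Then $|\varphi_{\mathbf Y'}|\ge g/2$ on the ball. Write $\kappa=\ln\varphi$, and let $\boldsymbol\Lambda_k$ be the columns of $\boldsymbol\Lambda$. As in Bonhomme and Robin (2010),
$$\nabla\nabla^{\mathrm T}\kappa_{\mathbf Y}(\mathbf t)=\boldsymbol\Lambda\mathbf D(\mathbf t)\boldsymbol\Lambda^{\mathrm T}+\mathbf E(\mathbf t), \tag{11}$$
where $\mathbf D$ and $\mathbf E$ are diagonal, with entries $\ddot\kappa_{F_k}(\boldsymbol\Lambda_k\cdot\mathbf t)$ and $\ddot\kappa_{U_\ell}(t_\ell)$. Dots denote derivatives. These entries are $O(g^{-2})$ in both models. The two Hessians differ by $O(\varepsilon/g^3)$, and the covariance matrices $\boldsymbol\Sigma,\boldsymbol\Sigma'$ differ by $O(\varepsilon)$.

**(i)** For each row $i$, take disjoint row sets $I,H$ as in Assumption A3. By compactness, the corresponding submatrices can be chosen with uniformly bounded inverses. Then
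$$(\boldsymbol\Lambda\boldsymbol\Lambda^{\mathrm T})_{ii}=\boldsymbol\Sigma_{iH}\boldsymbol\Sigma_{IH}^{-1}\boldsymbol\Sigma_{Ii}.$$
The same formula holds in the second model, since $\boldsymbol\Sigma'_{IH}$ is close to $\boldsymbol\Sigma_{IH}$ and hence invertible. Thus $\boldsymbol\Lambda\boldsymbol\Lambda^{\mathrm T}-\boldsymbol\Lambda'\boldsymbol\Lambda'^{\mathrm T}=O(\varepsilon)$.

Multiplying on the right by $\boldsymbol\Lambda'(\boldsymbol\Lambda'^{\mathrm T}\boldsymbol\Lambda')^{-1}$ gives $\boldsymbol\Lambda'=\boldsymbol\Lambda\mathbf R+O(\varepsilon)$ for a bounded matrix $\mathbf R$. It follows that $\mathbf{RR}^{\mathrm T}=\mathbf I+O(\varepsilon)$, so $\mathbf R$ can be taken orthogonal. Expanding its determinant, we can order and sign the coordinates of $\mathbf F'$ so that $R_{kk}\ge1/J!$ for all $k$.

**(ii)** The $(I,H)$ block of (11) gives $\mathbf D-\mathbf{RD}'\mathbf R^{\mathrm T}=O(\varepsilon/g^3)$. Therefore
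$$\mathbf E-\mathbf E'=O(\varepsilon/g^3),\qquad R_{kk}(D_{kk}-D_{kk}')=O(\varepsilon/g^3).$$
Integrate the first relation twice along each coordinate axis. Since $|e^z-e^w|\le|z-w|$ on the left half-plane, this proves the bound for the errors.

**(iii)** For factor $k$, we integrate along a direction that treats both models alike. Choose a bounded $\boldsymbol\theta$ with
$$\boldsymbol\Lambda^{\mathrm T}\boldsymbol\theta=\frac{\mathbf e_k+\mathbf{Re}_k}{1+R_{kk}},$$
where $\mathbf e_k$ is the $k$th coordinate vector. Then $\boldsymbol\Lambda_k\cdot\boldsymbol\theta=1$, and $\alpha:=\boldsymbol\Lambda_k'\cdot\boldsymbol\theta=1+O(\varepsilon)$. Integrating twice along $\mathbf t=u\boldsymbol\theta$ gives, for $|u|\le T$,
$$\kappa_{F_k}(u)-\alpha^{-2}\kappa_{F_k'}(\alpha u)=O(T^2\varepsilon/g^3).$$
The factor $\alpha^{-2}$ can be dropped because $\kappa_{F_k'}(\alpha u)=O(T^2/g^2)$. Exponentiate, and use $|\varphi_{F_k'}(\alpha u)-\varphi_{F_k'}(u)|\le|\alpha-1|T$. ∎

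## D Proof of Theorem 4

Let $\mathbf a_k$ denote the columns of $\mathbf A$, and let $\mu_k=\mathbb EX_k^3$. Here $c$ and $C$ are positive constants, and dot products are bilinear. We use two published results.

*Alexander and Hirschowitz (1995), cubic case.* For generic $\mathbf a_1,\dots,\mathbf a_K$, the linear map
$$(\mathbf b_1,\dots,\mathbf b_K)\mapsto\sum_k(\mathbf a_k\cdot\mathbf z)^2(\mathbf b_k\cdot\mathbf z) \tag{12}$$
into cubic forms has rank $\min\{KL,\binom{L+2}3\}$. The only exception is $(L,K)=(5,7)$, where the rank is 34. So (12) is generically injective in case (a), and never injective in case (b).

*Minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11).* Let $f$ be entire with $f(0)=1$, and let $0<\zeta<1$. On $|z|\le R$, outside discs whose radii sum to at most $4\zeta R$,
$$\ln|f(z)|\ge-\Big(2+\ln\frac{3e}{2\zeta}\Big)\ln\max_{|w|=2eR}|f(w)| .$$

**(i) Known loadings.** For generic $\mathbf A_0$, the squares $\mathbf a_{0k}^{\otimes2}$ are linearly independent, and hence so are the cubes. For small $r_0$ this holds uniformly over the model, and the columns stay uniformly non-parallel. Since $\mathbb E\mathbf Y^{\otimes3}=\sum_k\mu_k\mathbf a_k^{\otimes3}$, sample moments give the rate $N^{-1/2}$.

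For the matching lower bound, multiply a standard normal density for $X_1$ by $1\pm cN^{-1/2}w$. Here $w$ is bounded and odd, and is orthogonal to $x$ but not to $x^3$ under that density. Le Cam's two-point argument applies, whether or not $\mathbf A$ is known.

**(ii) The estimator.** Let $m_{\mathbf Y}(\mathbf z)=\mathbb Ee^{\mathbf z\cdot\mathbf Y}$ for $\mathbf z\in\mathbb C^L$, and let $m_k$ be the moment generating function of $X_k$. Assumption A4 gives $|m_k(z)|\le e^{C|z|^2}$.

Choose a member of the model, denoted by primes, that minimizes to within $1/N$ the sup distance to the empirical version of $m_{\mathbf Y}$ on $|\mathbf z|\le\rho$. The empirical error is holomorphic, with variance at most $e^{C|\mathbf z|^2}/N$. By the mean value property, its squared supremum on this ball is at most $C$ times its squared $L^2$ norm on $|\mathbf z|\le\rho+1$. So
$$\epsilon:=\sup_{|\mathbf z|\le\rho}|m_{\mathbf Y}-m_{\mathbf Y'}|\qquad\text{satisfies}\qquad\mathbb E\epsilon\le Ce^{C\rho^2}N^{-1/2}. \tag{13}$$

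**(iii) Upper bound in case (a).** For complex numbers $x_k,x_k'$, put
$$\mathbf b_k=(x_k-x_k')\mathbf a_{0k}+3x_k'(\mathbf a_k-\mathbf a_k').$$
The vector $\mathbf a_k-\mathbf a_k'$ is orthogonal to $\mathbf a_k+\mathbf a_k'$, and so is nearly orthogonal to $\mathbf a_{0k}$. Hence $|\mathbf b_k|\asymp|x_k-x_k'|+|x_k'||\mathbf a_k-\mathbf a_k'|$. As cubic forms,
$$x_k(\mathbf a_k\cdot\mathbf z)^3-x_k'(\mathbf a_k'\cdot\mathbf z)^3=(\mathbf a_{0k}\cdot\mathbf z)^2(\mathbf b_k\cdot\mathbf z)+O(r_0|\mathbf b_k|).$$
For small $r_0$, injectivity of (12) at $\mathbf A_0$ therefore gives
$$\sum_k|x_k-x_k'|\le C\Big\|\sum_kx_k\mathbf a_k^{\otimes3}-\sum_kx_k'\mathbf a_k'^{\otimes3}\Big\| . \tag{14}$$

Fix $\rho$ so small that $|m_{\mathbf Y}-1|\le1/2$ on the ball, throughout the model. By Cauchy's estimates, the third derivatives of $\ln m_{\mathbf Y}$ and $\ln m_{\mathbf Y'}$ differ by $O(\epsilon)$ on $|\mathbf z|\le\rho/2$. They are the two tensors in (14), with $x_k=(\ln m_k)^{(3)}(\mathbf a_k\cdot\mathbf z)$ and likewise for $x_k'$.

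Take $\mathbf z=u(\mathbf a_k+\mathbf a_k')/(1+\mathbf a_k\cdot\mathbf a_k')$, so that $\mathbf a_k\cdot\mathbf z=\mathbf a_k'\cdot\mathbf z=u$. The third derivatives of the true and fitted cumulant generating functions of factor $k$ then differ by $O(\epsilon)$ on $|u|\le\rho/4$. Cauchy's estimates and (13) prove (a).

**(iv) Upper bound in case (b).** Take $\rho=c\sqrt{\ln N}$, with $c$ so small that $\mathbb E\epsilon\le CN^{-1/3}$. The loss is bounded, so by Markov's inequality we may assume $\epsilon\le N^{-1/4}$. Put $\Delta_k=|\mathbf a_k-\mathbf a_k'|$. We claim that
$$|\mu_k|\Delta_k\le C(\ln N)^{-1/2}. \tag{15}$$

Let $r\le\infty$ be the smallest modulus of a zero of $m_k$. On any disc of radius $R<r$, the function $\ln m_k$ is holomorphic with real part at most $CR^2$. The Borel–Carathéodory inequality gives $|\mu_k|\le C/r$. This proves (15) if $r>\rho/2$, and (15) is trivial if $\Delta_k=0$.

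Otherwise, let $z_0$ be a zero of modulus $r$. Every $\mathbf a_j'$ has a component orthogonal to $\mathbf a_k$ of length at least $c\Delta_k$. So there is a real unit vector $\mathbf v\perp\mathbf a_k$ with $|\mathbf a_j'\cdot\mathbf v|\ge c\Delta_k$ for all $j$, after reducing $c$. Consider the segment
$$\mathbf z=z_0\mathbf a_k+\tau\mathbf v,\qquad0\le\tau\le r .$$
It lies in $|\mathbf z|\le\rho$, and $m_{\mathbf Y}$ vanishes on it. Hence $|m_{\mathbf Y'}|\le N^{-1/4}$ there.

Apply the minimum modulus theorem to each fitted factor, with $R=2r$ and $\zeta$ a small multiple of $\Delta_k$. The excluded values of $\tau$ have total measure less than $r$. At any other $\tau$, since the normal term has modulus at least $e^{-Cr^2}$,
$$|m_{\mathbf Y'}(\mathbf z)|\ge\exp\{-Cr^2\ln(C/\Delta_k)\}.$$
Thus $1/r\le C\{\ln(C/\Delta_k)/\ln N\}^{1/2}$. As $\Delta_k\{\ln(C/\Delta_k)\}^{1/2}$ is bounded, (15) follows.

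The third moments of $\mathbf Y$ and $\mathbf Y'$ differ by $O(\epsilon)$. By (15),
$$\sum_k(\mu_k-\mu_k')\mathbf a_k'^{\otimes3}=O\big((\ln N)^{-1/2}\big).$$
Uniform linear independence of the cubes gives the upper bound.

**(v) An almost cubic cumulant generating function.** For small $\delta>0$, let $q_\delta$ be the real function with Fourier transform $\exp(-u^2/2-i\delta u^3/6)$. Completing the cube gives
$$q_\delta(x)=(2/\delta)^{1/3}\,e^{x/\delta+1/(3\delta^2)}\,\mathrm{Ai}\Big((2/\delta)^{1/3}\big(x+\tfrac1{2\delta}\big)\Big).$$
This is positive for $x\ge-1/(2\delta)$. Shifting the inversion contour gives
$$|q_\delta(x)|\le\pi^{-1/2}\exp(-\sigma x+7\sigma^2/12)\qquad\text{for }|\sigma|\le1/(2\delta).$$
So $|q_\delta(x)|\le\pi^{-1/2}e^{-5x^2/12}$ for $|x|\le1/(2\delta)$, and $|q_\delta(x)|\le e^{-5|x|/(24\delta)}$ elsewhere.

Restrict $q_\delta$ to $|x|\le1/(2\delta)$ and normalize it. Then restore a zero mean by mixing in an exponentially small mass near $1$ or $-1$. The resulting law $\nu_\delta$ is within $e^{-c/\delta^2}$ of $q_\delta$ in total variation, and has third moment $\delta+O(e^{-c/\delta^2})$. It satisfies the moment bound in Assumption A4 for small $\delta$, because $\sqrt{24/7}<2$.

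**(vi) Lower bound in case (b).** The map $\mathbf V\mapsto\sum_k\mathbf v_k^{\otimes3}$ has a nowhere injective differential, by (12). Its rank is constant on a dense open set. So there are matrices $\mathbf V\ne\mathbf V'$, arbitrarily close to $\mathbf A_0$, with the same image. For some $k$ we have $\mathbf v_k\ne\pm\mathbf v_k'$. After multiplying both matrices on the left by a suitable matrix close to the identity, we may assume that $|\mathbf v_k|\ne|\mathbf v_k'|$.

Define one model with loadings $\mathbf v_j/|\mathbf v_j|$, factor laws $\nu_{\delta|\mathbf v_j|^3}$ and noise covariance $\mathbf I$. Define a second in the same way from $\mathbf V'$, with noise covariance $\mathbf I+\mathbf{AA}^{\mathrm T}-\mathbf A'\mathbf A'^{\mathrm T}$. Both satisfy Assumption A4.

If each $\nu$ is replaced by the corresponding $q$, both models give the same signed measure, with Fourier transform
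$$\exp\Big\{-\tfrac12\mathbf t^{\mathrm T}(\mathbf I+\mathbf{AA}^{\mathrm T})\mathbf t-\tfrac{i\delta}6\sum_j(\mathbf v_j\cdot\mathbf t)^3\Big\}.$$
The two laws of $\mathbf Y$ are therefore within $Ce^{-c/\delta^2}$ in total variation. Take $\delta$ to be a small multiple of $(\ln N)^{-1/2}$. The distance between the laws of the two samples then tends to zero, while $|\mu_k-\mu_k'|\ge c\delta$. Le Cam's two-point argument gives $\mathcal R_N\ge c(\ln N)^{-1/2}$. ∎
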